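\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vw}{\boldsymbol{\omega}}
\newcommand{\vo}{\boldsymbol{0}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{Rest-to-Rest Maneuvers of Rigid Spacecraft with One Non-Principal
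Torque Axis Are Longer Than the Long Way Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the total rotation needed for a rest-to-rest maneuver is
studied for a rigid spacecraft whose only torque acts about one body-fixed,
non-principal axis. First, it is proven that every such maneuver with Euler
angle $\theta\in[0,\pi]$ accumulates a rotation larger than $2\pi-\theta$.
Thus, no control law keeps the rotation within $\pi$ for even one target
other than the initial attitude. Over all rigid bodies and axes, the bound
is sharp for each $\theta\in(0,\pi]$. Second, for every inertia and every
non-principal axis outside two invariant planes, the infimum $\Lambda_*$ of
the rotation over all maneuvers is found exactly as a single integral. For
these axes, every target is reached with a rotation below
$\Lambda_*+4\pi+\eta$, for any $\eta>0$. For non-principal axes in the two
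planes, no maneuver exists. When the inertia is known, a sliding mode law
executes the constructed maneuver under any disturbance that acts about the
torque axis and is bounded by a constant below the torque limit.
\end{abstract}

\section{Introduction}

Turning a rigid spacecraft from one state of rest to another is a basic task
of attitude control. A target with Euler angle $\theta\in[0,\pi]$ can be
reached by turning through $\theta$ about the Euler axis, or through
$2\pi-\theta$ in the opposite sense. Many feedback laws sometimes take the
long way, which is known as unwinding~\cite{bhat}. Remedies include hybrid
feedback~\cite{mayhew} and sliding surfaces built on the rotation
group~\cite{gomez} or on quaternions~\cite{dongq}. Dong, Wu and
Zhang~\cite{dong} say that a maneuver unwinds when the rotation performed
exceeds $\pi$. They propose a sliding mode law, in Modified Rodrigues
Parameters (MRP), to make every rest-to-rest maneuver take the short way.

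These designs use three independent torques, but fewer are enough for
reorientation. With two torques, explicit maneuvers were given
in~\cite{krishnan}, and the total angle was minimized for a kinematic model
in~\cite{billig}. Bonnard~\cite{bonnard} and Crouch~\cite{crouch} showed
that even one torque about a generic axis makes the spacecraft globally
controllable. One torque can also stabilize the angular
velocity~\cite{aeyels}. It is therefore natural to ask how much of the goal
of~\cite{dong} survives with a single torque.

The known results leave this question open. Controllability with one torque
is derived from Lie brackets and the recurrence of the free motion, which
give no estimate of the rotation. In the other direction, small-time local
controllability fails with one torque~\cite{kerai,lewis}, but this is a
local obstruction of unspecified size. To our knowledge, neither a sharp
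lower bound nor a comparable upper bound on the rotation has been published.

We provide both for a non-principal torque axis. Let $\Lambda$ be the time
integral of the angular speed. First, every rest-to-rest maneuver satisfies
\begin{equation}
\Lambda>2\pi-\theta\qquad\text{and}\qquad\Lambda\geq\Lambda_*,
\label{main}
\end{equation}
where $\Lambda_*$ is an explicit integral depending on the inertia and the
axis (Theorem~\ref{lower}). Thus even the best maneuver is longer than the
route that anti-unwinding laws are built to avoid. Secondly, unless the axis
lies in one of two planes for which no maneuver exists, $\Lambda_*$ is the
exact infimum over all maneuvers, and the infimum for any given target is at
most $\Lambda_*+4\pi$ (Theorem~\ref{upper}). A sliding mode law realizes
these maneuvers for known inertia and matched disturbances
(Theorem~\ref{smc}). Finally, the bound $2\pi-\theta$ is approached, for
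each $\theta\in(0,\pi]$, by every flat body with a suitable axis
(Theorem~\ref{sharp}).

Two of our tools are standard. Treating the momentum along the torque axis
as the input of a planar system is the reduction
in~\cite[Ch.~22]{agrachev}. Starting on the sliding surface is the idea of
the integral sliding mode~\cite{utkin}. The main additional step is to
project obliquely onto an invariant plane of the free motion. The planar
system then becomes one complex equation, whose phase rate is a fixed
component of the angular velocity times a factor of at most one.

Vectors and quaternions are written in bold, $\nm{\cdot}$ is the Euclidean
norm, and $I_3$ is the identity matrix. The principal axes of the body are
$\ve_1,\ve_2,\ve_3$. A vector is identified with a pure quaternion, and
$\ii$ is the complex unit.

\section{Mathematical model}

\subsection{Attitude kinematics and dynamics}

The inertia matrix $J=\mathrm{diag}(J_1,J_2,J_3)$ of a rigid body can be
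ordered so that
\begin{equation}
0<J_1\leq J_2\leq J_3\leq J_1+J_2. \label{triangle}
\end{equation}
The body is called \emph{flat} if $J_3=J_1+J_2$. Put $K=J^{-1}$ and
$K_j=1/J_j$. Let $\vw$ be the angular velocity and $\vm=J\vw$ the angular
momentum, both in the body frame. Since MRP become singular after a full
turn, we describe the attitude relative to its initial value by a unit
quaternion $\vq$. The model is
\begin{equation}
\left\{
\begin{array}{ll}
\dot{\vq}=\tfrac12\vq\vw, & \vq(0)=1,\\[2pt]
\dot{\vm}=\vm\times K\vm+\tau\vb, & \vm(0)=\vo.
\end{array}
\right. \label{model}
\end{equation}
Here $\vb\neq\vo$ is the fixed torque axis, and the locally integrable
scalar $\tau=u+d$ is the sum of the control and the disturbance. This is the
dynamics of~\cite{dong} with all torques confined to one axis.

\subsection{Torque axis}

If $\vb$ is an eigenvector of $J$, then $\vm$ stays parallel to $\vb$, and
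only rotations about $\vb$ occur. From now on, $\vb$ is assumed to be
\emph{non-principal}, that is, $\vb\times K\vb\neq\vo$. Define
\begin{equation*}
\vf_{\pm}=\sqrt{K_1-K_2}\,\ve_1\pm\sqrt{K_2-K_3}\,\ve_3 ,
\end{equation*}
and name these two vectors $\vf$ and $\vg$ so that
$|\vg\tp\vb|\leq|\vf\tp\vb|$. Then $\nm{\vf}^2=K_1-K_3>0$ and
\begin{equation}
K=K_2I_3+\tfrac12\left(\vf\vg\tp+\vg\vf\tp\right). \label{K}
\end{equation}
We have $\vf\tp\vb\neq0$, since otherwise $K\vb=K_2\vb$. By rescaling $\vb$
and $\tau$, we arrange that
\begin{equation*}
\vf\tp\vb=1,\qquad \mu:=\vg\tp\vb\in[-1,1].
\end{equation*}
The axis is called \emph{regular} if $\mu\neq0$, that is, if it lies in
neither of the planes $\vf_{\pm}^{\perp}$.

\subsection{Unwinding phenomenon}

A \emph{maneuver} is a solution of~(\ref{model}) on $[0,T)$, with
$T\leq\infty$, such that $\vw\not\equiv\vo$, $\vw(t)\to\vo$ as $t\to T$,
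and the \emph{total rotation}
\begin{equation*}
\Lambda=\int_0^T\nm{\vw(t)}\dd t
\end{equation*}
is finite. Asymptotic convergence is thus included. The limit $\vq(T)$
exists and represents the net rotation. If $q_0$ is its scalar part, the
Euler angle of the maneuver is $\theta=2\arccos|q_0|\in[0,\pi]$.

The path $\vq$ has length $\Lambda/2$ on the unit sphere, and the two points
$\pm\vq(T)$ are at spherical distances $\theta/2$ and $\pi-\theta/2$ from
$1$, in some order. The two fixed-axis routes compared in~\cite{dong} have
$\Lambda=\theta$ and $\Lambda=2\pi-\theta$. For a general path we take
$\Lambda$ as the rotation performed, and say that the maneuver
\emph{unwinds} if $\Lambda>\pi$.

\subsection{Control objective}

The objective is to reach a given target at rest with $\Lambda$ as small as
possible. The lower bounds will hold for every input $\tau$. They therefore
apply to every controller, with or without memory, discontinuities or torque
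limits, and already when $d=0$.

\section{Rotation bounds and controller design}

Subsection~\ref{lemmas} reduces the dynamics to one complex equation and
collects its consequences. The lower bounds are proven in
Subsection~\ref{seclower}. A maneuver to each target is constructed in
Subsection~\ref{secupper} and implemented in Subsection~\ref{secsmc}.

\subsection{Some lemmas}\label{lemmas}

Let $P=\vf^{\perp}$, and let $\Pi=I_3-\vb\vf\tp$ be the projection onto $P$
along $\vb$. Make $P$ a complex line by setting
$\ii\vy=\vy\times\vf/\nm{\vf}$. The vector
\begin{equation*}
\vc=\Pi(\vb\times K\vb)
\end{equation*}
is nonzero, because $\vb\times K\vb$ is nonzero and orthogonal to $\vb$.
Hence each momentum can be written uniquely as
\begin{equation}
\vm=x\vb+z\vc,\qquad x=\vf\tp\vm\in\mathbb{R},\quad z\in\mathbb{C}.
\label{xz}
\end{equation}
Define
\begin{equation*}
\vh=\tfrac12\nm{\vf}J(\vg+\mu\vf),\qquad
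\kappa=\tfrac12\det[\vb\ \vf\ \vg],
\end{equation*}
and the nonnegative numbers $\nu=\nm{\vh}$, $\nu_1$ and $\nu_3$, where
\begin{align*}
\nu_1^2&=\frac{(J_2-J_1)(J_3-J_1)}{J_2J_3},\\
\nu_3^2&=\frac{(J_3-J_1)(J_3-J_2)}{J_1J_2}.
\end{align*}

\begin{lemma}\label{normal}
The following conclusions hold.

(i) The momentum equation in~(\ref{model}) is equivalent to
$\tau=\dot x-\vf\tp(\vm\times K\vm)$ together with
\begin{equation}
\dot z=\left(\kappa x+\ii\,\vh\tp\vw\right)z+x^2. \label{z}
\end{equation}

(ii) $0<\nu\leq\max(\nu_1,\nu_3)\leq1$.
\end{lemma}

\begin{proof}
Applying $\vf\tp$ to the momentum equation gives the formula for $\tau$.
Put $\vy=z\vc$. By~(\ref{K}),
\begin{equation}
2\,\vm\times K\vm=(\vg\tp\vm)\,\vm\times\vf+x\,\vm\times\vg. \label{euler}
\end{equation}
Applying $\Pi$ and inserting $\vm=x\vb+\vy$ yields
\begin{align}
2\dot{\vy}={}&(\vg\tp\vm)\,\vy\times\vf+2x^2\vc\notag\\
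&+x\left[(\vg\tp\vy)\,\vb\times\vf+\Pi(\vy\times\vg)\right]. \label{y}
\end{align}
Since $\Pi\vv=\vf\times(\vv\times\vb)$ for every $\vv$, we have
\begin{equation*}
\Pi(\vy\times\vg)=(\vb\tp\vy)\,\vf\times\vg+\mu\,\vy\times\vf.
\end{equation*}
Moreover, Cramer's identity reads
\begin{equation*}
2\kappa\vy=(\vb\tp\vy)\vf\times\vg+(\vf\tp\vy)\vg\times\vb
+(\vg\tp\vy)\vb\times\vf,
\end{equation*}
and $\vf\tp\vy=0$. The bracket in~(\ref{y}) therefore equals
$\mu\,\vy\times\vf+2\kappa\vy$. As
$\nm{\vf}(\vg\tp\vm+\mu x)=2\vh\tp\vw$, equation~(\ref{y}) is~(\ref{z}).
This proves (i).

The components of $\vg+\mu\vf$ give
\begin{equation*}
\nu^2=\left(\frac{1+\mu}{2}\right)^2\nu_1^2
+\left(\frac{1-\mu}{2}\right)^2\nu_3^2 .
\end{equation*}
Thus $\nu\leq\max(\nu_1,\nu_3)$, because $|\mu|\leq1$. Clearly $\nu_1<1$.
By~(\ref{triangle}), $J_3-J_1\leq J_2$ and $J_3-J_2\leq J_1$, so
$\nu_3\leq1$. If $\nu=0$, then $\vg=-\mu\vf$. Taking the product with $\vb$
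gives $\mu=0$, hence $\vg=\vo$, which is impossible.
\end{proof}

The forcing term $x^2$ in~(\ref{z}) always points in the same direction.
The next lemma shows that it can be cancelled only if
\begin{equation*}
\phi(t)=\int_0^t\vh\tp\vw\,\dd t'
\end{equation*}
varies by more than $\pi$.

\begin{lemma}\label{twist}
For every maneuver, the following conclusions hold.

(i) There is no constant $C$ with $|x|\leq C|z|$ on $[0,T)$.

(ii) The axis is regular.

(iii) There are $t_1<t_2<T$ with $|\phi(t_2)-\phi(t_1)|>\pi$.
\end{lemma}

\begin{proof}
The velocity of a maneuver is bounded. If $|x|\leq C|z|$, then~(\ref{z})
gives $|\dot z|\leq C'|z|$. Since $z(0)=0$, we get $z\equiv0$ and
$x\equiv0$, contrary to $\vw\not\equiv\vo$. This proves (i).

Put $w(t)=x(t)^2\exp(-\kappa\int_0^tx\,\dd t')$. This function is continuous
and nonnegative, and by (i) it is not identically zero. Since
$\Lambda<\infty$, both $x$ and $\vh\tp\vw$ are integrable. Variation of
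constants in~(\ref{z}), with $z=0$ at both ends, gives
\begin{equation}
\int_0^Tw(t)\,\ee^{-\ii\phi(t)}\dd t=0. \label{moment}
\end{equation}

Suppose that $\mu=0$. By~(\ref{euler}),
\begin{equation*}
\frac{\dd}{\dd t}(\vg\tp\vm)=\tfrac12(\vg\tp\vm)\,\vg\tp(\vm\times\vf).
\end{equation*}
Hence $\vg\tp\vm\equiv0$ and $\phi\equiv0$, which
contradicts~(\ref{moment}). This proves (ii).

If (iii) fails, then $\phi$ takes its values in an interval $[a,a+\pi]$.
By~(\ref{moment}), the nonnegative function $w\sin(\phi-a)$ has zero
integral. So $\phi\in\{a,a+\pi\}$ on the open set where $x\neq0$, and on
this set
\begin{equation*}
0=\dot\phi=\nm{\vf}\left(\mu x+\tfrac12\vg\tp(z\vc)\right).
\end{equation*}
As $\mu\neq0$, it follows that $|x|\leq C|z|$ on this set, and trivially off
it. This contradicts (i).
\end{proof}

Where $z\neq0$, write $z=\rho\,\ee^{\ii\alpha}$ and $x=\rho\xi$ with
$\rho>0$. Define
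\begin{align*}
\vv(\alpha,\xi)&=K\left(\xi\vb+\ee^{\ii\alpha}\vc\right)\neq\vo,\\
F(\alpha,\xi)&=\vh\tp\vv(\alpha,\xi)-\xi^2\sin\alpha.
\end{align*}
Then $\vw=\rho\vv$. In the new time $r$ given by $\dd r=\rho\,\dd t$, the
model becomes
\begin{equation}
\begin{aligned}
\frac{\dd\alpha}{\dd r}&=F,&
\frac{\dd\rho}{\dd r}&=\rho\left(\kappa\xi+\xi^2\cos\alpha\right),\\
\frac{\dd\vq}{\dd r}&=\tfrac12\vq\vv,\quad&
\nm{\vw}\dd t&=\nm{\vv}\dd r.
\end{aligned}
\label{polar}
\end{equation}
The best advance of $\alpha\in[0,\pi]$ per unit rotation is $G(\alpha)$,
where
\begin{equation}
G(\alpha)=\sup_{\xi\in\mathbb{R}}\frac{F(\alpha,\xi)}{\nm{\vv(\alpha,\xi)}},
\qquad
\Lambda_*=\int_0^{\pi}\frac{\dd\alpha}{G(\alpha)}. \label{star}
\end{equation}
Both $F$ and $\nm{\vv}^2$ are quadratic in $\xi$, so for $0<\alpha<\pi$ the
maximizer is a root of a cubic.

\begin{lemma}\label{rate}
For a regular axis, the following conclusions hold.

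(i) $G$ is continuous on $(0,\pi)$, and $0<\inf G\leq G\leq\nu$ on
$[0,\pi]$. In particular, $\pi/\nu\leq\Lambda_*<\infty$.

(ii) There are $\alpha_*\in(0,\pi)$ and $\xi_1,\xi_2\in\mathbb{R}$ such that
$F(\alpha_*,\xi_1)=F(\alpha_*,\xi_2)=0$ and
$\vv(\alpha_*,\xi_1)\perp\vv(\alpha_*,\xi_2)$.
\end{lemma}

\begin{proof}
Let $E_\alpha$ be the plane spanned by $\vb$ and $\ee^{\ii\alpha}\vc$. The
linear form $x\vb+z\vc\mapsto\mathrm{Im}(\ee^{-\ii\alpha}z)$ has kernel
$E_\alpha$, so it is the product with a nonzero normal $\vn_\alpha$ of this
plane. By Lemma~\ref{normal},
\begin{equation*}
F(\alpha,\xi)=\vn_\alpha\tp(\vm\times K\vm),\qquad
\vm=\xi\vb+\ee^{\ii\alpha}\vc.
\end{equation*}
Diagonalize the quadratic form $\vm\tp K\vm$ on $E_\alpha$, with eigenvalues
$\lambda_1,\lambda_2$ and orthonormal coordinates $m',m''$. The component of
$K\vm$ normal to $E_\alpha$ does not contribute to the triple product, so on
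$E_\alpha$
\begin{equation}
\vn_\alpha\tp(\vm\times K\vm)
=\pm\nm{\vn_\alpha}(\lambda_1-\lambda_2)\,m'm''. \label{saddle}
\end{equation}
By~(\ref{K}), $\vm\tp K\vm-K_2\nm{\vm}^2=(\vf\tp\vm)(\vg\tp\vm)$. This
vanishes at $\ee^{\ii\alpha}\vc$ and equals $\mu\neq0$ at $\vb$. Hence
$\lambda_1\neq\lambda_2$, and the form~(\ref{saddle}) is indefinite. The
vectors $\xi\vb+\ee^{\ii\alpha}\vc$ represent all lines through the origin
in $E_\alpha$ but one, so $F(\alpha,\xi)>0$ for some $\xi$.

Thus $G>0$ on $[0,\pi]$. As a supremum of continuous functions, $G$ is lower
semicontinuous, so $\inf G>0$. The bound $G\leq\nu$ follows from
$\sin\alpha\geq0$. On compact subsets of $(0,\pi)$, the ratio
in~(\ref{star}) tends uniformly to $-\infty$ as $|\xi|\to\infty$, which
gives continuity. This proves (i).

Some principal axis $\ve_j$ is not in $E_0$. The planes $E_\alpha$,
$0\leq\alpha<\pi$, are all the planes containing the line of $\vb$, so
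$\ve_j\in E_{\alpha_*}$ for some $\alpha_*\in(0,\pi)$. The quadratic
$F(\alpha_*,\cdot)$ has a negative leading coefficient and takes a positive
value. It therefore has two distinct real roots. By~(\ref{saddle}), they
represent the two eigenlines in $E_{\alpha_*}$. One of these is the line of
$\ve_j$, and the other is orthogonal to it. Since $K$ preserves both the
line of $\ve_j$ and $\ve_j^{\perp}$, conclusion (ii) follows.
\end{proof}

The last lemma is a standard consequence of Brouwer's fixed point theorem.

\begin{lemma}\label{brouwer}
Let $\Phi_0$ be a $C^1$ map from a neighborhood of $\vp_0\in\mathbb{R}^n$ to
an $n$-dimensional manifold, with invertible differential at $\vp_0$. Let
continuous maps $\Phi_\delta$ converge uniformly to $\Phi_0$ near $\vp_0$ as
$\delta\to0$. Then, for small $\delta$, there are $\vp_\delta\to\vp_0$ with
$\Phi_\delta(\vp_\delta)=\Phi_0(\vp_0)$.
\end{lemma}

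\begin{proof}
Fix any sufficiently small closed ball about $\vp_0$. For small $\delta$,
the map $\vp\mapsto\vp_0+\vp-\Phi_0^{-1}(\Phi_\delta(\vp))$ sends the ball
into itself, and so has a fixed point.
\end{proof}

\subsection{Lower bounds on the total rotation}\label{seclower}

\begin{theorem}\label{lower}
Consider the spacecraft~(\ref{model}) with~(\ref{triangle}) and a
non-principal axis. If the axis is not regular, no maneuver exists. If it is
regular, every maneuver satisfies the following.

(i) $\Lambda>2\pi-\theta$. In particular, the maneuver unwinds.

(ii) $\Lambda\geq\Lambda_*\geq\pi/\max(\nu_1,\nu_3)$.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{twist}(ii).

To prove (i), we build a path from $1$ to $-\vq(T)$ that is strictly shorter
than $\vq$. Let $\vn=\vh/\nu$. By Lemmas~\ref{normal}(ii)
and~\ref{twist}(iii), there are $t_1<t_2$ with
\begin{equation*}
a:=\left|\int_{t_1}^{t_2}\vn\tp\vw\,\dd t\right|>\frac{\pi}{\nu}\geq\pi.
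\end{equation*}
Let $\psi(0)=0$, with $\dot\psi=-(2\pi/a)\,\vn\tp\vw$ on $[t_1,t_2]$ and
$\dot\psi=0$ elsewhere. Put
\begin{equation*}
\tilde{\vq}(t)=\vq(t)\exp\left(\psi(t)\vn/2\right).
\end{equation*}
Since $\psi(T)=\pm2\pi$, this path ends at $-\vq(T)$. Its angular velocity
is $\vw$ rotated through $-\psi$ about $\vn$, plus $\dot\psi\,\vn$. The
component orthogonal to $\vn$ thus keeps its norm. The component along $\vn$
is multiplied by $1-2\pi/a$ on $[t_1,t_2]$ and is unchanged elsewhere. As
$|1-2\pi/a|<1$ and $\vn\tp\vw\not\equiv0$ on $[t_1,t_2]$, the new path is
strictly shorter.

If $q_0\geq0$, then $-\vq(T)$ is at distance $\pi-\theta/2$ from $1$, and
(i) follows. If $q_0<0$, then $\vq(T)$ itself is at this distance, so
$\Lambda\geq2\pi-\theta$. Equality would make $\vq$ an arc of a great circle
through $1$. Then $(x,z)$ would at all times be a real multiple of a fixed
pair $(x_0,z_0)$. If $z_0\neq0$, this contradicts Lemma~\ref{twist}(i). If
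$z_0=0$, then $z\equiv0$, and~(\ref{z}) gives $x\equiv0$, which is excluded.
Hence (i) holds.

To prove (ii), take a maximal open interval $(t_-,t_+)$ on which $z\neq0$.
Then $z\to0$ at both ends. With $\ell=\kappa x+\ii\,\vh\tp\vw$,
equation~(\ref{z}) gives
\begin{align*}
z(t)&=\int_{t_-}^{t}x(t')^2\exp\left(\int_{t'}^{t}\ell\right)\dd t'\\
&=-\int_{t}^{t_+}x(t')^2\exp\left(-\int_{t}^{t'}\ell\right)\dd t'.
\end{align*}
Because $\ell$ is integrable, the exponentials in the first line tend
uniformly to $1$ as $t\to t_-$, and those in the second line do so as
$t\to t_+$. A continuous argument $\alpha$ of $z$ can therefore be chosen to
run from $0$ to an odd multiple of $\pi$. On some subinterval, $\alpha$
either crosses $(0,\pi)$ from $0$ to $\pi$, or crosses $(-\pi,0)$ from $0$
to $-\pi$.

In the first case,~(\ref{polar}) gives $\dot\alpha\leq G(\alpha)\nm{\vw}$.
Dividing by $G(\alpha)$ and integrating yields $\Lambda\geq\Lambda_*$. In
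the second case, put $\beta=\alpha+\pi$, which runs from $\pi$ to $0$. Since
$\vv(\beta,-\xi)=-\vv(\alpha,\xi)$ and $F(\beta,-\xi)=-F(\alpha,\xi)$, we
have $-\dot\beta\leq G(\beta)\nm{\vw}$, and the same bound follows. The
remaining inequality comes from Lemmas~\ref{normal}(ii) and~\ref{rate}(i).
\end{proof}

\begin{remark}
For bounded $\tau$ on $[0,\infty)$, the function $\nm{\vm}$ is Lipschitz, so
$\Lambda<\infty$ already implies $\vw\to\vo$. Hence, once the torque has
moved the spacecraft at all, its total rotation will exceed $\pi$ under
every subsequent bounded input.
\end{remark}

\subsection{Construction of the reference maneuver}\label{secupper}

By Lemma~\ref{rate}(ii), the phase $\alpha$ can be held at $\alpha_*$ while
the spacecraft turns about either of two orthogonal axes. This allows any
target to be reached at a bounded extra cost.

\begin{theorem}\label{upper}
Consider the spacecraft~(\ref{model}) with a regular non-principal axis, and
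let $\eta,\bar\tau>0$. The following maneuvers exist, each with $T<\infty$
and $|\tau|\leq\bar\tau$.

(i) A maneuver with $\Lambda<\Lambda_*+\eta$. Hence $\Lambda_*$ is the
infimum of $\Lambda$ over all maneuvers.

(ii) For every $R\in SO(3)$, a maneuver with net rotation $R$ and
$\Lambda<\Lambda_*+4\pi+\eta$.
\end{theorem}

\begin{proof}
If $\vm(t)$ solves the momentum equation with input $\tau(t)$, then, for any
real $k\neq0$,
\begin{equation}
k\,\vm(kt)\quad\text{solves it with input}\quad k^2\tau(kt). \label{scale}
\end{equation}
For $k>0$ the attitude path is unchanged, and for $k<0$ it is reversed. It
is therefore enough to find a maneuver with some bounded input. Next, on a
compact interval of $r$, any Lipschitz function $\xi(r)$ and any initial
values of $\alpha$ and $\rho>0$ determine a solution of~(\ref{polar}) with
$\rho>0$. By Lemma~\ref{normal}(i), this is a motion of the spacecraft with
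finite duration and bounded input. We first design a step function $\xi(r)$
and then make it Lipschitz. We prove (ii) in three steps.

\emph{Step 1: crossing $[0,\pi]$.} There are a partition of $[0,\pi]$ into
finitely many closed intervals and a constant $\xi$ for each, such that
$F>0$ on each interval and
\begin{equation}
\int_0^\pi\frac{\nm{\vv}}{F}\,\dd\alpha<\Lambda_*+\frac{\eta}{3}.
\label{step}
\end{equation}
Indeed, fix values of $\xi$ with $F>0$ at $\alpha=0$ and at $\alpha=\pi$,
and use them on end intervals short enough to contribute less than $\eta/6$
together. Each remaining point has a neighborhood on which one constant
$\xi$ gives $0<\nm{\vv}/F<1/G+\eta/(6\pi)$, by the continuity of $G$.
Compactness then yields~(\ref{step}). We include $\alpha_*$ among the
partition points.

Through~(\ref{polar}), this defines a step function $\xi(r)$ that moves
$\alpha$ from $0$ to $\pi$ with the total rotation in~(\ref{step}). Let
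$A,B\in SO(3)$ be the rotations performed before and after the passage
through $\alpha_*$.

\emph{Step 2: reaching the target.} Let $X(a)$ and $Y(a)$ be the rotations
through $a$ about $\vv(\alpha_*,\xi_1)$ and $\vv(\alpha_*,\xi_2)$. At
$\alpha_*$, insert four steps with the values $\xi_1,\xi_2,\xi_1,\xi_2$.
They leave $\alpha$ fixed. For any $a_1,\dots,a_4>0$, their lengths can be
chosen to make the net rotation
\begin{equation}
A\,X(a_1)Y(a_2)X(a_3)Y(a_4)\,B, \label{word}
\end{equation}
at the extra cost $a_1+a_2+a_3+a_4$.

Choose $a_4\in(0,\eta/3)$ so that $W=A^{-1}RB^{-1}Y(-a_4)$ does not map the
axis of $X$ onto itself. This is possible because $Y$ moves that axis. By
Euler's decomposition, $W=X(a_1)Y(a_2)X(a_3)$ with $a_1,a_3\in(0,2\pi]$ and
$a_2\in(0,\pi)$. A second decomposition has the angles
\begin{equation*}
a_1\pm\pi,\qquad 2\pi-a_2,\qquad a_3\pm\pi,
\end{equation*}
where the signs keep the angles in $(0,2\pi]$. The six angles add up to at
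most $3\pi+2\pi+3\pi$. We use a decomposition whose sum is at most $4\pi$.
Then~(\ref{word}) equals $R$, and $\sin a_2\neq0$.

Let $\vp\in\mathbb{R}^4$ consist of $a_1,a_2,a_3$ and the length of the last
step of $\xi$, and let $\vp_0$ be the value just chosen. Let $\Phi_0(\vp)$
be the pair formed by the increment of $\alpha$ and the net rotation. Then
$\Phi_0(\vp_0)=(\pi,R)$. The increment of $\alpha$ depends only on the last
parameter, with derivative $F>0$. The Euler angles are local coordinates on
$SO(3)$ where $\sin a_2\neq0$. Thus the differential of $\Phi_0$ at $\vp_0$
is invertible.

\emph{Step 3: starting, stopping and smoothing.} Apply $\tau=1$ from rest
for a short time $\delta$. By Lemma~\ref{normal},
$x(\delta)=\delta+O(\delta^3)$ and $z(\delta)=\delta^3/3+O(\delta^5)$. This
starting arc ends at some $(\alpha_\delta,\xi_\delta)$. Both $\alpha_\delta$
and the total rotation of the arc tend to zero with $\delta$. Every state
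with
\begin{equation*}
(\alpha,\xi)=(\alpha_\delta+\pi,-\xi_\delta)
\end{equation*}
is a negative multiple of $\vm(\delta)$. By~(\ref{scale}), it is brought to
rest by the reversed and rescaled starting arc.

For $\vp$ near $\vp_0$, modify the step function by linear ramps of length
$\varepsilon=\delta/(1+\xi_\delta^2)$ at its jumps and at its two ends, so
that it becomes Lipschitz, starts at $\xi_\delta$ and ends at $-\xi_\delta$.
Run it after the starting arc. Let $\Phi_\delta(\vp)$ consist of the
increment of $\alpha$ during this run and the product of the rotations of
the starting arc, the run and the reversed starting arc. This map is
continuous.

The functions $F$ and $\vv$ are polynomials of degree at most two in $\xi$,
with smooth periodic coefficients in $\alpha$. The finitely many ramps
therefore perturb the equations for $\alpha$ and $\vq$ by terms whose
integrals are $O(\varepsilon(1+\xi_\delta^2))=O(\delta)$. By Gronwall's
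inequality, $\Phi_\delta\to\Phi_0$ uniformly near $\vp_0$, and the total
rotations converge uniformly as well. Lemma~\ref{brouwer} gives
$\vp_\delta\to\vp_0$ with $\Phi_\delta(\vp_\delta)=(\pi,R)$. For this
parameter, the three parts join to a maneuver with bounded input and net
rotation $R$. Its total rotation is below $\Lambda_*+4\pi+\eta$ for small
$\delta$, which proves (ii).

For (i), omit the four inserted steps, and apply the same argument to the
increment of $\alpha$ alone, with the length of the last step as the only
parameter. The matching lower bound is Theorem~\ref{lower}(ii).
\end{proof}

\subsection{Switching function and sliding mode control law}\label{secsmc}

Let the torque limit be $|u|\leq U$, and suppose that $|d|\leq\gamma$ for a
constant $\gamma\in(0,U)$. Take a maneuver
$(\vm_{\mathrm r},\tau_{\mathrm r})$ from Theorem~\ref{upper}(ii) with
$\bar\tau=U-\gamma$, and extend it by zero after its final time. Define
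\begin{equation}
\left\{
\begin{array}{l}
s=\vb\tp\left(J\vw-\vm_{\mathrm r}(t)\right),\\[2pt]
u=\tau_{\mathrm r}(t)-\gamma\,\mathrm{sgn}(s).
\end{array}
\right. \label{law}
\end{equation}
Solutions are taken in the sense of Filippov, with $\mathrm{sgn}(0)=[-1,1]$.

\begin{theorem}\label{smc}
Let $J$ and the regular non-principal axis $\vb$ be known, and let the
spacecraft start at rest. For every measurable $d$ with $|d|\leq\gamma$, the
law~(\ref{law}) satisfies $|u|\leq U$, brings the spacecraft to rest at the
target in finite time and holds it there, with
$\Lambda<\Lambda_*+4\pi+\eta$.
\end{theorem}

\begin{proof}
The torque bound is immediate. The reference is a solution, since
$d\in\gamma\,\mathrm{sgn}(0)$. For any solution, put
$\tilde{\vm}=\vm-\vm_{\mathrm r}$ and $V=\frac12\nm{\tilde{\vm}}^2$. Almost
everywhere,
\begin{align*}
\dot V&=\tilde{\vm}\tp\left(\tilde{\vm}\times K\vm
+\vm_{\mathrm r}\times K\tilde{\vm}\right)+sd-\gamma|s|\\
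&\leq2K_1\nm{\vm_{\mathrm r}}V.
\end{align*}
As $V(0)=0$, Gronwall's inequality gives $V\equiv0$. The velocity, and hence
the attitude, coincide with those of the reference.
\end{proof}

\begin{remark}
Theorem~\ref{smc} concerns ideal switching and disturbances about $\vb$. It
makes no claim about errors in $J$, errors in the initial state or
disturbances about other axes, and the duration of the maneuver is not
optimized.
\end{remark}

\section{Examples}

In this section, nearly principal axes are used to show that the lower
bounds cannot be improved. The bounds are then evaluated for the spacecraft
of~\cite{dong}.

\subsection{Nearly principal axes}

\begin{theorem}\label{sharp}
The following conclusions hold.

(i) For every non-spherical body, the infimum of $\Lambda_*$ over all
regular non-principal axes is $\pi/\max(\nu_1,\nu_3)$.

(ii) For every flat body and every $\theta\in(0,\pi]$, the infimum of
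$\Lambda$ over all non-principal axes and all maneuvers with Euler angle
$\theta$ is $2\pi-\theta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{lower}, it suffices to construct maneuvers approaching these
values. Choose $j\in\{1,3\}$ with $\nu_j=\max(\nu_1,\nu_3)>0$, so that
$J_j\neq J_2$. Take $\vf=\vf_+$ and
\begin{equation*}
\vb=\frac{\ve_j+\varepsilon\ve_2}{\vf\tp\ve_j}.
\end{equation*}
For $\varepsilon\neq0$, this axis is non-principal and regular, with
$|\mu|=1$ and $\vh=\mu\nu_j\ve_j$. Moreover, $\kappa=O(\varepsilon)$ and
$\vc=O(\varepsilon)$. By Lemma~\ref{normal}, a nonzero Lipschitz function
$x(t)$ with $x(0)=x(T)=0$ defines a maneuver whenever the solution
of~(\ref{z}) with $z(0)=0$ satisfies $z(T)=0$.

For fixed $x$, the equations for $z$ and $\vq$ depend smoothly on
$\varepsilon$, including at $\varepsilon=0$. At $\varepsilon=0$ we have
$\dot\phi=\mu\nm{\vf}x$, the body turns about $\ve_j$ through the angle
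$\mu\phi/\nu_j$, and
\begin{equation}
z(T)=\frac{\ee^{\ii\phi(T)}}{\nm{\vf}^2}
\int_0^T\dot\phi^{\,2}\,\ee^{-\ii\phi}\dd t. \label{limit}
\end{equation}
We prescribe $x$ through this limiting function $\phi$. A \emph{move} from
$a$ to $a'$ at rate $p>0$ is
\begin{equation*}
\phi=a+(a'-a)S(pt),\qquad S(t)=3t^2-2t^3,
\end{equation*}
for $0\leq t\leq1/p$. Since $S(1-t)=1-S(t)$, its contribution to the
integral in~(\ref{limit}) is $p\,\ee^{-\ii(a+a')/2}$ times
\begin{equation*}
(a'-a)^2\int_0^1\dot S^2\cos\left((a'-a)(S-\tfrac12)\right)\dd t.
\end{equation*}
This factor is positive when $0<|a'-a|\leq\pi$.

Fix $\eta\in(0,1)$ and make three moves through the values
\begin{equation*}
0,\qquad\eta,\qquad\pi+\eta,\qquad\pi+2\eta,
\end{equation*}
at rates $p_1,p_2,p_3$. Their midpoints cut the circle into arcs of lengths
$(\pi+\eta)/2$, $(\pi+\eta)/2$ and $\pi-\eta$, all less than $\pi$. Hence
the sum of the three contributions takes every complex value for suitable
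positive rates, and the first two contributions are linearly independent
over $\mathbb{R}$.

For (i), choose rates that make the sum zero. The map
$(p_1,p_2)\mapsto z(T)$ has an invertible differential at $\varepsilon=0$.
By Lemma~\ref{brouwer}, nearby rates give $z(T)=0$ for small
$\varepsilon\neq0$. The total rotation of these maneuvers tends to
$(\pi+2\eta)/\nu_j$ as $\varepsilon\to0$, and it bounds $\Lambda_*$ from
above. Letting $\eta\to0$ proves (i).

For (ii), we have $j=3$ and $\nu_3=1$. Append a fourth move, at rate $1$,
from $\pi+2\eta$ to a value $\vartheta$. For $\vartheta=\theta$, choose
$p_1,p_2,p_3$ to cancel its contribution. At $\varepsilon=0$ we have
$q_0=\cos(\vartheta/2)$, and $\sin(\theta/2)\neq0$. So the map
$(p_1,p_2,\vartheta)\mapsto(z(T),q_0)$ has an invertible differential at the
chosen point. Lemma~\ref{brouwer} gives maneuvers with Euler angle exactly
$\theta$ for small $\varepsilon\neq0$. Their total rotation tends to
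$2\pi-\theta+4\eta$, which proves (ii).
\end{proof}

\begin{remark}
The last inequality in~(\ref{triangle}) was used only to obtain
$\nu_3\leq1$. For a matrix with $J_3>J_1+J_2$, one has $\nu_3>1$, and the
construction in (i) gives maneuvers with $\Lambda<\pi$. Thus
Theorem~\ref{lower}(i) holds for all non-principal axes exactly when the
positive definite matrix $J$ is the inertia of a physical body.
\end{remark}

\begin{remark}
The total rotation counts motion in both directions, and
Theorem~\ref{lower} does not say that the error angle must pass through
$\pi$. In the construction for (ii), it stays below $\pi$ when
$2\eta<\theta<\pi$ and $\varepsilon$ is small.
\end{remark}

\subsection{The spacecraft of Dong, Wu and Zhang}

The spacecraft in~\cite{dong} has principal moments $86$, $87$ and
$114\ \mathrm{kg\cdot m^2}$. Hence
\begin{equation*}
\nu_1^2=\frac{28}{9918},\qquad\nu_3^2=\frac{756}{7482},\qquad
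\frac{\pi}{\nu_3}=9.883\ldots
\end{equation*}
Its Scenarios A and B have Euler angles of about $1.43$ and $2.78$ rad, and
their long routes measure about $4.85$ and $3.50$ rad. Neither target is a
rotation about a principal axis, so a single principal torque cannot reach
them. By Theorem~\ref{lower}, any other single torque needs more than $9.88$
rad, or one and a half turns, for these targets and for arbitrarily small
reorientations. By Theorems~\ref{upper} and~\ref{sharp}(i), one axis near
the major axis reaches every target with less than $22.5$ rad.

\section{Conclusion}

In this paper, the total rotation of rest-to-rest maneuvers has been bounded
for a rigid spacecraft with one non-principal torque axis. Every maneuver is
longer than $2\pi-\theta$, and this bound is sharp over bodies and axes for
each $\theta\in(0,\pi]$. For a regular axis, the infimum over all maneuvers
is the integral $\Lambda_*$, and the infimum for each target lies between
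$\max(\Lambda_*,2\pi-\theta)$ and $\Lambda_*+4\pi$. We do not claim that
$4\pi$ is the best additive constant. It cannot be lowered below $\pi$,
because flat bodies admit $\Lambda_*$ arbitrarily close to $\pi$ while small
reorientations need nearly $2\pi$ or more.

\end{document}
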